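\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\mumin}{\mu_{\min}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Elo with Matchmaking is Stochastic Gradient Descent\\ on the Kemeny Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elo and Bradley--Terry ratings are routinely applied to games that violate their model, with opponents chosen by the ratings themselves. Existing convergence theory allows either of these features, but not both. We show that when players are paired according to their rating difference, both methods perform (preconditioned) stochastic gradient descent on a smoothed Kemeny score, and so approach equilibrium in every game, however intransitive. With a narrow pairing window, they are also Condorcet consistent, which fails under every fixed schedule. For narrow Gaussian windows and almost every game, we identify all possible limits: there is exactly one for each Hamiltonian path of the majority tournament, and each occurs with positive probability.
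\end{abstract}

\section{Introduction}

The Elo system \citep{elo} and its batch version, the Bradley--Terry fit \citep{bt}, summarize each player by one number. They are used to rank chess players, online gamers and language models. Real games do not follow the underlying model \citep{balduzzi,bertrand}, and real platforms do not pair players at random: they prefer opponents with similar ratings. Theory has treated these complications separately. For an arbitrary game with a fixed schedule, there is a unique equilibrium \citep{hamilton}, though it can misrank even a transitive game \citep{tang}. For a game that follows the model, a mean-field version of Elo finds the true strengths under rating-based pairing \citep{jabin}. With both complications, there are no true strengths to approach and no fixed likelihood to maximize. To our knowledge, it has been open whether the ratings then converge and what order they produce.

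We answer both questions for pairing based on rating differences. The starting point is that matchmaking is uncertainty sampling, since it collects the outcomes that the current ratings consider closest to a coin flip. \citet{ml} showed that uncertainty sampling turns updates on a convex loss into gradient steps on a smoothed zero-one loss. For ratings, the zero-one loss is the probability of an upset, which is the \emph{Kemeny score} of the ranking. This gives a potential function, and with it convergence (Theorem~\ref{thm:conv}).

In classification, the stationary points of the zero-one loss can be arbitrarily poor. For ratings, we can describe them. With a narrow window, a group whose members beat all outsiders is rated above them at every equilibrium (Theorem~\ref{thm:condorcet}). In particular, the unmodified algorithms recover the true order whenever the majority relation is a strict total order. With a Gaussian window, the stable equilibria correspond exactly to the rankings in which each player beats the next (Theorem~\ref{thm:paths}). Examples show that the window size in Theorem~\ref{thm:condorcet} has the right dependence on the margin.

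\section{Setup}

There are $n$ players. A \emph{game} is a collection of probabilities $p_{ij}=1-p_{ji}\in(0,1)$ that $i$ beats $j$. Given the pairings, results are independent. We assume nothing else about $p$. Ratings lie in $\sS=\{s\in\R^n:\sum_i s_i=0\}$. We write $u_{ij}=s_i-s_j$, $\sigma(u)=1/(1+e^{-u})$, $\logit=\sigma^{-1}$, and $L=\max_{i\ne j}|\logit p_{ij}|$.

Let $\mu$ be a distribution on unordered pairs, with $\mu_{ij}=\mu_{ji}\ge\mumin>0$. The zero-one loss of $s$ is the probability of an upset in a pair drawn from $\mu$:
\begin{align}
Z(s)=\sum_{i\neq j}\mu_{ij}\,p_{ij}\left(\mathbf 1[s_i<s_j]+\tfrac12\mathbf 1[s_i=s_j]\right).
\end{align}
If $\mu$ is uniform and $p_{ij}$ is the fraction of voters who prefer $i$ to $j$, this is the normalized score of \citet{kemeny}.

\paragraph{Choosing games: matchmaking.}
Fix an acceptance function $q$ and a window $r>0$. Pairs are drawn from $\mu$ and accepted with probability $q(u_{ij}/r)$, and the first accepted pair plays. The next game thus ends with ``$i$ beats $j$'' with probability
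\begin{align}
\pi_{ij}(s)=\frac{w_{ij}(s)\,p_{ij}}{W(s)},\qquad w_{ij}(s)=\mu_{ij}\,q(u_{ij}/r),\qquad W(s)=\sum_{i<j}w_{ij}(s).
\end{align}
A \emph{fixed schedule} is the case $q\equiv1$. The \emph{Gaussian window} is $q(v)=e^{-v^2/2}$, the shape of the match quality in TrueSkill \citep{trueskill}.

\paragraph{Online ratings: Elo.}
Let $g_{ij}(s)=\sigma(-u_{ij})(e_i-e_j)$ be the negative gradient of the logistic loss $\log(1+e^{-u_{ij}})$. Elo starts at any $s_1\in\sS$. When $i$ beats $j$, it sets
\begin{align}
s_{t+1}=s_t+K_t\,g_{ij}(s_t),\qquad K_t=c\,t^{-\alpha},\quad c>0,\quad \alpha\in(1/2,1].
\end{align}

\paragraph{Batch ratings: refitting.}
Refitting keeps a record of all games, seeded with one fictitious win in each direction for each pair. When the record has $t$ games, let $z_t$ be the vector of frequencies of the $n(n-1)$ possible outcomes. The ratings are the unweighted Bradley--Terry fit
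\begin{align}
s_t=\hat s(z_t),\qquad \hat s(z)=\argmin_{s\in\sS}\sum_{i\ne j}z_{ij}\log(1+e^{-u_{ij}}).
\label{eq:refit}
\end{align}

\section{Theory}

Section~\ref{sec:incr} puts the two algorithms in a common form, and Section~\ref{sec:potential} finds the function that they descend. These two steps adapt the argument of \citet{ml}. We then establish convergence (Section~\ref{sec:conv}), prove Condorcet consistency (Section~\ref{sec:condorcet}), and classify the limits (Section~\ref{sec:paths}). Proofs not given here are in the appendix.

\subsection{Incremental Rating Updates}
\label{sec:incr}

Let $\Gamma(z,s)=\sum_{i\ne j}z_{ij}g_{ij}(s)$, which is linear in $z$. For $z$ in the open simplex, the objective in \eqref{eq:refit} is coercive on $\sS$ and has a positive definite Hessian there. Call this Hessian $H(z)$ at the minimizer. Since $\Gamma(z,\hat s(z))=0$, the implicit function theorem shows that $\hat s$ is smooth and
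\begin{align}
D\hat s(z)\,v=H(z)^{-1}\,\Gamma(v,\hat s(z)).
\label{eq:implicit}
\end{align}
When $i$ beats $j$, we have $z_{t+1}-z_t=(e_{ij}-z_t)/(t+1)$, where $e_{ij}$ is the indicator of that outcome. Also, $\Gamma(e_{ij}-z_t,s_t)=g_{ij}(s_t)$. Both algorithms therefore satisfy
\begin{align}
s_{t+1}=s_t+K_t\,P_t^{-1}g_{ij}(s_t)+O(K_t^2).
\label{eq:step}
\end{align}
For Elo, $P_t=I$ and there is no remainder. For refitting, $K_t=1/(t+1)$ and $P_t=H(z_t)$. The remainder is uniform over outcomes and over $z_t$ in a compact subset of the open simplex.

\subsection{Rating Updates under Matchmaking}
\label{sec:potential}

\begin{assumption}[Log-Concave Window]
\label{as:q}
The function $q$ is smooth, positive, even and log-concave, with $q(0)=1$ and $Q=\int_\R q<\infty$.
\end{assumption}

Such a $q$ is nonincreasing on $[0,\infty)$ and satisfies
\begin{align}
q(a+b)\le q(a)\,q(b)\qquad\text{for }a,b\ge0.
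\label{eq:submult}
\end{align}
Define the \emph{force} $F$ and the \emph{smoothed Kemeny score} $Z_r$ by
\begin{align}
F(s)&=\sum_{i<j}w_{ij}(s)\big(p_{ij}-\sigma(u_{ij})\big)(e_i-e_j),\\
Z_r(s)&=\frac12-\frac2Q\sum_{i<j}\mu_{ij}\int_0^{u_{ij}/r}q(v)\big(p_{ij}-\sigma(rv)\big)\,dv .
\end{align}
Note that $|Z_r-\frac12|\le1$.

\begin{proposition}
\label{prop:key}
Under Assumption~\ref{as:q}, for every game and every $r$,
\begin{align}
\sum_{i\ne j}\pi_{ij}(s)\,g_{ij}(s)=\frac{F(s)}{W(s)},\qquad F(s)=-\frac{rQ}{2}\nabla Z_r(s).
\label{eq:key}
\end{align}
As $r\to0$, $Z_r\to Z$ pointwise, and uniformly on any set where all $|u_{ij}|$ are bounded away from $0$.
\end{proposition}
\begin{proof}
The two outcomes of a pair combine to $p_{ij}\sigma(-u_{ij})-p_{ji}\sigma(u_{ij})=p_{ij}-\sigma(u_{ij})$, which gives the first identity. The second follows by differentiating. By dominated convergence, the integral for the pair $i<j$ tends to $\frac Q2(p_{ij}-\frac12)\operatorname{sign}(u_{ij})$, with the stated uniformity. Substituting these limits gives $Z$.
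\end{proof}

We call $s$ an \emph{equilibrium} if $F(s)=0$. For a set $U$ of players, internal games cancel, so the total force on $U$ is
\begin{align}
F_U(s)=\sum_{i\in U}F_i(s)=\sum_{i\in U,\,j\notin U}w_{ij}\big(p_{ij}-\sigma(u_{ij})\big).
\label{eq:cut}
\end{align}
At an equilibrium, consecutive ratings differ by at most $L$. Otherwise, every term of \eqref{eq:cut} would be negative for the set $U$ above the gap.

\subsection{Convergence}
\label{sec:conv}

Because $Z_r$ is bounded, descending it does not stop the ratings from drifting apart. For Elo, we control this with a second potential, the distance to a permutohedron (Lemma~\ref{lem:bounded}). No projection or stability assumption is needed.

\begin{theorem}[Convergence]
\label{thm:conv}
Fix $\mu$, $r$, and $q$ satisfying Assumption~\ref{as:q}. The following hold for both Elo and refitting.
\begin{enumerate}
\item[(a)] For every game, almost surely, $s_t$ is bounded, $Z_r(s_t)$ converges, and every limit point of $s_t$ is an equilibrium.
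\item[(b)] For Lebesgue-almost every game, all equilibria are nondegenerate, meaning that $DF$ is invertible on $\sS$ there. For any such game, $s_t$ converges almost surely to a local minimum of $Z_r$, and each local minimum is the limit with positive probability.
\end{enumerate}
\end{theorem}

\subsection{Condorcet Consistency}
\label{sec:condorcet}

A nonempty proper subset $A$ of the players is \emph{dominant with margin} $\gamma>0$ if $p_{ij}\ge\frac12+\gamma$ for all $i\in A$ and $j\notin A$. A Condorcet winner is a dominant set of size one. Set $\rho=\gamma\mumin/4$.

\begin{lemma}
\label{lem:sep}
Let Assumption~\ref{as:q} hold, let $A$ be dominant with margin $\gamma$, and suppose $q(\gamma/r)\le\rho$. Choose $\delta\in(0,\gamma]$ with $q(\delta/r)=\rho$. If $F_A(s)<\rho^2$, then one of the following holds:
\begin{enumerate}
\item[(i)] $u_{ij}>\delta$ for all $i\in A$ and $j\notin A$;
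\item[(ii)] some nonempty proper set $U$ has $u_{ij}>\delta$ for all $i\in U$ and $j\notin U$, and $F_U(s)<0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the terms of \eqref{eq:cut} for $A$. If $u_{ij}\le2\gamma$, then $p_{ij}-\sigma(u_{ij})\ge\gamma/2$, since $\sigma'\le\frac14$. The terms with $u_{ij}>2\gamma$ sum to at least $-q(2\gamma/r)\ge-\rho^2$ by \eqref{eq:submult}. A single term with $|u_{ij}|\le\delta$ would contribute at least $\mumin\rho\gamma/2=2\rho^2$, forcing $F_A\ge\rho^2$. Hence
\begin{align}
|u_{ij}|>\delta\qquad\text{for all }i\in A,\ j\notin A.
\label{eq:apart}
\end{align}

Suppose (i) fails. Then in the sorted list, some $b\notin A$ sits directly above some $a\in A$, at a distance $x>\delta$. Let $U=\{i:s_i\ge s_b\}$, and consider $i\in U$ and $j\notin U$.

If $i\notin A$ and $j\in A$, then $p_{ij}-\sigma(u_{ij})\le-\gamma$. These terms are all negative, and the pair $(b,a)$ contributes at most $-\mumin\gamma\,q(x/r)=-4\rho\,q(x/r)$.

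For every other pair, \eqref{eq:apart} gives $s_i>s_b+\delta$ or $s_j<s_a-\delta$, so $u_{ij}>x+\delta$. By \eqref{eq:submult}, these terms sum to at most $\rho\,q(x/r)$. Thus $F_U<0$.
\end{proof}

\begin{theorem}[Condorcet Consistency]
\label{thm:condorcet}
Let Assumption~\ref{as:q} hold, let $A$ be dominant with margin $\gamma$, and suppose $q(\gamma/r)\le\gamma\mumin/4$. Then every equilibrium rates all of $A$ strictly above all other players. Almost surely, Elo and refitting do so at all sufficiently large times.
\end{theorem}
\begin{proof}
At an equilibrium, $F_U=0$ for every $U$, so case (i) of Lemma~\ref{lem:sep} holds. The last claim follows from Theorem~\ref{thm:conv}(a).
\end{proof}

The games inside $A$ and inside its complement are unrestricted. If $p_{ij}\ge\frac12+\gamma$ for all $i<j$, then every set $\{1,\dots,k\}$ with $k<n$ is dominant, and the whole order is recovered. For uniform $\mu$ and the Gaussian window, it suffices that
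\begin{align}
r\le\frac{\gamma}{\sqrt{2\log(2n^2/\gamma)}}.
\label{eq:window}
\end{align}

Theorem~\ref{thm:condorcet} is asymptotic, and two distant players may wait very long to meet. A small pull toward the mean gives a polynomial bound and allows a constant $K$. In each round, draw one pair from $\mu$. Let $g_t=g_{ij}(s_t)$ if the pair is accepted and $i$ beats $j$, and let $g_t=0$ if it is rejected. Then set
\begin{align}
s_{t+1}=(1-K\lambda)\,s_t+K g_t,\qquad s_1=0.
\label{eq:revert}
\end{align}

\begin{theorem}[Polynomially Many Games]
\label{thm:poly}
Let $q$ be Gaussian, let $A$ be dominant with margin $\gamma$, and let $\eta\in(0,1)$. Set
\begin{align*}
r=\frac{\gamma}{\sqrt{2\log(1/\rho)}},\qquad \lambda=\frac{\rho^4}{n},\qquad \epsilon=\frac{\lambda\gamma}{4\sqrt n},\qquad K=\frac{\eta\epsilon^2r}{12}.
\end{align*}
For every $T\ge48/(r\eta^2\epsilon^4)$, the expected fraction of rounds $t\le T$ in which \eqref{eq:revert} fails to rate all of $A$ strictly above all other players is at most $\eta$.
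\end{theorem}

The bound is polynomial in $n$, $1/\gamma$, $1/\mumin$ and $1/\eta$. Its exponents are large, and we have not tried to reduce them.

\subsection{The Set of Limits}
\label{sec:paths}

An ordering $i_1,\dots,i_n$ is a \emph{Hamiltonian path} if $p_{i_ki_{k+1}}>\frac12$ for all $k$. Equivalently, every swap of two neighbors increases the Kemeny score. Smoothing could in principle create further local minima, in which an intransitive group stays within one window. The Gaussian window rules this out, apart from one degenerate case.

\begin{assumption}[No Balanced Group]
\label{as:bal}
There is no set $C$ of at least two players such that $\sum_{j\in C\setminus\{i\}}\mu_{ij}(p_{ij}-\frac12)=0$ for every $i\in C$.
\end{assumption}

This excludes only a null set of games. Some such condition is necessary: if the set of all players is balanced, then $s=0$ is a strict local minimum for every $r$.

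\begin{lemma}
\label{lem:trace}
For the Gaussian window, every local minimum of $Z_r$ satisfies
\begin{align}
|u_{ij}|\;w_{ij}\;\big|p_{ij}-\sigma(u_{ij})\big|\le r^2W/2\qquad\text{for all }i\ne j.
\end{align}
\end{lemma}
\begin{proof}
Let $\phi_{ij}=w_{ij}(p_{ij}-\sigma(u_{ij}))$. Since $q'(v)=-vq(v)$, its derivative in $u_{ij}$ is
\begin{align}
\phi'_{ij}=-u_{ij}\phi_{ij}/r^2-w_{ij}\sigma'(u_{ij}).
\label{eq:phi}
\end{align}
At a local minimum, $F=0$ and the $n\times n$ matrix $M=-DF=-\sum_{i<j}\phi'_{ij}(e_i-e_j)(e_i-e_j)^\top$ is positive semidefinite. Because $\sum_{i<j}u_{ij}\phi_{ij}=s\cdot F=0$, the terms of order $r^{-2}$ cancel in its trace:
\begin{align}
\operatorname{tr}M=2\sum_{i<j}w_{ij}\sigma'(u_{ij})\le W/2 .
\end{align}
Hence $|\phi'_{ij}|=|M_{ij}|\le(M_{ii}+M_{jj})/2\le W/4$. By \eqref{eq:phi}, $|u_{ij}\phi_{ij}|/r^2\le W/4+W/4$.
\end{proof}

\begin{theorem}[Local Minima are Hamiltonian Paths]
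\label{thm:paths}
Let $q$ be Gaussian and let Assumption~\ref{as:bal} hold. For all sufficiently small $r$, each Hamiltonian path $i_1,\dots,i_n$ has exactly one local minimum of $Z_r$ with $s_{i_1}>\dots>s_{i_n}$, and $Z_r$ has no other local minima. At this minimum, as $r\to0$,
\begin{align}
s_{i_k}-s_{i_{k+1}}\to\logit p_{i_ki_{k+1}}\qquad\text{for every }k.
\end{align}
\end{theorem}

\begin{corollary}
\label{cor:paths}
Let $q$ be Gaussian. For almost every game and all sufficiently small $r$, Elo and refitting converge almost surely to ratings ordered along a Hamiltonian path. Each Hamiltonian path occurs with positive probability.
\end{corollary}

\section{Examples}

The examples in this section are exact and use no simulation.

\subsection{The Role of the Pairing Rule}

\paragraph{Fixed schedules are not Condorcet consistent.}
Take $q\equiv1$, any $\mu$, and $n\ge3$. Let $p_{1j}=\frac12+\gamma$, and let $p_{ij}=\frac34$ for $2\le i<j$. Suppose player 1 is top-rated at equilibrium along a sequence $\gamma\to0$. Then $F_1=0$ forces $u_{1j}\to0$ for all $j$. This gives $F_2\to\frac14\sum_{j>2}\mu_{2j}>0$, a contradiction. So for small $\gamma$, the player who beats everyone is not rated first.

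\paragraph{Other rating-based rules can cycle.}
Let $p_{12}=p_{23}=p_{31}>\frac12$, and suppose the two highest-rated players always meet. Take $0<3a<\logit p_{12}$ and start at $(2a,-a,-a)$. Games between players 1 and 3 carry the mean dynamics to $(-a,-a,2a)$, and player 2 is last throughout. By symmetry, the trajectory continues to $(-a,2a,-a)$ and then returns to its start. No function decreases strictly around this loop.

\paragraph{The window size is tight.}
Take three players, uniform $\mu$, and the Gaussian window with $r=16\gamma/\sqrt{\log(1/\gamma)}$. This is within a constant factor of \eqref{eq:window}. Let $u_{21}=16\gamma$ and $u_{13}=8\gamma$. With $\theta=\gamma^{1/8}$, the pairs $13$, $12$ and $23$ are accepted with probabilities $\theta$, $\theta^4$ and $\theta^9$. Define
\begin{align*}
p_{12}=\tfrac12+\gamma,\quad J=\theta^4\big(p_{12}-\sigma(-16\gamma)\big),\quad p_{13}=\sigma(8\gamma)-J/\theta,\quad p_{23}=\sigma(24\gamma)+J/\theta^9 .
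\end{align*}
Then $F=0$. Since $0<J\le5\gamma\theta^4$, all three probabilities lie in $[\frac12+\gamma,1)$ for small $\gamma$. Player 1 is a Condorcet winner with margin $\gamma$, but this equilibrium rates player 2 first.

\subsection{The Role of the Initial Ratings}

Under a fixed schedule the limit is unique. Under narrow matchmaking, generic rock--paper--scissors has three possible limits. There are tournaments with at least $n!/2^{n-1}$ Hamiltonian paths \citep{szele}, and so games with that many limits. Some limits are poor. If $i$ beats $i+1$ but loses to every $j\ge i+2$, then $1,\dots,n$ is a Hamiltonian path that misorders all but $n-1$ pairs.

A good start protects against this. For Gaussian $q$, the Hessian of $Z_r$ is bounded, so Elo satisfies $\E Z_r(s_{t+1})\le\E Z_r(s_t)+C_rK_t^2$ for a constant $C_r$. Fix $\eta>0$ and a game covered by Corollary~\ref{cor:paths}. By Proposition~\ref{prop:key} and Theorem~\ref{thm:paths}, taking $r$ small and then $c$ small gives $\E Z(s_\infty)\le Z(s_1)+\eta$. For uniform $\mu$, the fixed-schedule equilibrium orders the players by $\sum_jp_{ij}$, and any such order has Kemeny score at most five times the optimum \citep{coppersmith}. Starting there yields a Hamiltonian path whose expected score is at most $5\min Z+\eta$.

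\section{Related Work and Discussion}

The idea behind Sections~\ref{sec:incr} and~\ref{sec:potential} is due to \citet{ml}. They view a refit as a preconditioned step, and they integrate the acceptance function to obtain a smoothed zero-one loss. \citet{liuli} carry out the same integration for general pairs of loss and uncertainty measure, and Proposition~\ref{prop:key} is an instance of that construction. The supermartingale and attainability arguments in the appendix are standard in stochastic approximation \citep{benaim}. The contributions here are the stability of the ratings for arbitrary games and the description of their limits.

Most analyses of Elo assume that pairings do not depend on the ratings \citep{aldous,cortez,olesker}. The closest is \citet{hamilton}, who allow intransitive games and show that the equilibrium is unique for each schedule and varies with the schedule. \citet{tang} obtain regret guarantees for prediction under arbitrary matchmaking by viewing Elo as online gradient descent. Such guarantees do not imply that the ratings converge. \citet{jabin} use an interaction rate that depends on the rating difference, as we do, in a mean-field model with true strengths. The effect of rating-based pairing on the variance of the ratings is studied by \citet{bolsinova} and in \citet{variance}.

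It is well known that the Bradley--Terry fit on uniformly sampled pairs ranks by Borda count. This has been raised as an objection to its use in preference learning \citep{siththaranjan}, and \citet{ge} prove related impossibility results for convex losses with linear features. \citet{lanctot} respond by replacing the logistic loss with a sigmoid approximation of the Kemeny score. Our results show that matchmaking makes a replacement of this kind implicitly, with the estimator unchanged. The link between Hamiltonian paths, local Kemeny optimality and dominant sets is from \citet{dwork}.

Our analysis has limits. It gives each player a free rating, so it does not cover reward models with shared features. It uses an acceptance probability that depends only on the rating difference, which excludes Swiss pairings. Theorem~\ref{thm:paths} is proved only for the Gaussian window, and our only finite-time bound uses mean reversion. Within this setting, the sampling bias introduced by matchmaking is useful, because it makes the ratings respect head-to-head majorities.

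\begin{thebibliography}{99}
\small
\bibitem[Aldous(2017)]{aldous} D.~Aldous. Elo ratings and the sports model: A neglected topic in applied probability? \emph{Statistical Science}, 32:616--629, 2017.
\bibitem[arXiv:2612.36369(2026)]{variance} Variance scaling of Elo ratings under rating-based matching. arXiv:2612.36369, 2026.
\bibitem[Balduzzi et~al.(2018)]{balduzzi} D.~Balduzzi, K.~Tuyls, J.~Perolat, and T.~Graepel. Re-evaluating evaluation. \emph{NeurIPS}, 2018.
\bibitem[Bena\"im(1999)]{benaim} M.~Bena\"im. Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, 1999.
\bibitem[Bertrand et~al.(2023)]{bertrand} Q.~Bertrand, W.~M. Czarnecki, and G.~Gidel. On the limitations of Elo: Real-world games are transitive, not additive. \emph{AISTATS}, 2023.
\bibitem[Bolsinova et~al.(2025)]{bolsinova} M.~Bolsinova, B.~Gergely, and M.~Brinkhuis. Keeping Elo alive: Evaluating and improving measurement properties of learning systems based on Elo ratings. \emph{British Journal of Mathematical and Statistical Psychology}, 2025.
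\bibitem[Bradley and Terry(1952)]{bt} R.~A. Bradley and M.~E. Terry. Rank analysis of incomplete block designs: I. \emph{Biometrika}, 39:324--345, 1952.
\bibitem[Coppersmith et~al.(2010)]{coppersmith} D.~Coppersmith, L.~Fleischer, and A.~Rudra. Ordering by weighted number of wins gives a good ranking for weighted tournaments. \emph{ACM Transactions on Algorithms}, 6(3), 2010.
\bibitem[Cortez and Tossounian(2024)]{cortez} R.~Cortez and H.~Tossounian. Convergence and stationary distribution of Elo rating systems. arXiv:2410.09180, 2024.
\bibitem[Dwork et~al.(2001)]{dwork} C.~Dwork, R.~Kumar, M.~Naor, and D.~Sivakumar. Rank aggregation methods for the web. \emph{WWW}, 2001.
\bibitem[Elo(1978)]{elo} A.~Elo. \emph{The Rating of Chessplayers, Past and Present}. Arco, 1978.
\bibitem[Ge et~al.(2024)]{ge} L.~Ge, D.~Halpern, E.~Micha, A.~D. Procaccia, I.~Shapira, Y.~Vorobeychik, and J.~Wu. Axioms for AI alignment from human feedback. \emph{NeurIPS}, 2024.
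\bibitem[Hamilton et~al.(2024)]{hamilton} A.~H. Hamilton, M.~Roughan, and A.~Kalenkova. Elo ratings in the presence of intransitivity. arXiv:2412.14427, 2024.
\bibitem[Herbrich et~al.(2006)]{trueskill} R.~Herbrich, T.~Minka, and T.~Graepel. TrueSkill: A Bayesian skill rating system. \emph{NIPS}, 2006.
\bibitem[Jabin and Junca(2015)]{jabin} P.-E. Jabin and S.~Junca. A continuous model for ratings. \emph{SIAM Journal on Applied Mathematics}, 75:420--442, 2015.
\bibitem[Kemeny(1959)]{kemeny} J.~G. Kemeny. Mathematics without numbers. \emph{Daedalus}, 88:577--591, 1959.
\bibitem[Lanctot et~al.(2025)]{lanctot} M.~Lanctot et~al. Soft Condorcet optimization for ranking of general agents. \emph{AAMAS}, 2025.
\bibitem[Liu and Li(2023)]{liuli} S.~Liu and X.~Li. Understanding uncertainty sampling. arXiv:2307.02719, 2023.
\bibitem[Mussmann and Liang(2018)]{ml} S.~Mussmann and P.~Liang. Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. \emph{NeurIPS}, 2018.
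\bibitem[Olesker-Taylor and Zanetti(2024)]{olesker} S.~Olesker-Taylor and L.~Zanetti. An analysis of Elo rating systems via Markov chains. arXiv:2406.05869, 2024.
\bibitem[Pemantle(1990)]{pemantle} R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Annals of Probability}, 18:698--712, 1990.
\bibitem[Robbins and Siegmund(1971)]{rs} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 1971.
\bibitem[Siththaranjan et~al.(2024)]{siththaranjan} A.~Siththaranjan, C.~Laidlaw, and D.~Hadfield-Menell. Distributional preference learning: Understanding and accounting for hidden context in RLHF. \emph{ICLR}, 2024.
\bibitem[Szele(1943)]{szele} T.~Szele. Combinatorial investigations concerning directed complete graphs (in Hungarian). \emph{Matematikai \'es Fizikai Lapok}, 50:223--256, 1943.
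\bibitem[Tang et~al.(2025)]{tang} S.~Tang, Y.~Wang, and C.~Jin. Is Elo rating reliable? A study under model misspecification. arXiv:2502.10985, 2025.
\bibitem[Wilkie(1996)]{wilkie} A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the AMS}, 9:1051--1094, 1996.
\end{thebibliography}

\section{Appendix}

Section~\ref{app:conv} proves Theorem~\ref{thm:conv}, Section~\ref{app:poly} proves Theorem~\ref{thm:poly}, and Section~\ref{app:paths} proves Theorem~\ref{thm:paths} and its corollary. We write $\sF_t$ for the history that determines $s_t$, and we use two published results.

\paragraph{Almost supermartingales \citep{rs}.}
Suppose $V_t,a_t,b_t\ge0$ are adapted, $\E[V_{t+1}\mid\sF_t]\le V_t-a_t+b_t$, and $\sum b_t<\infty$ almost surely. Then almost surely $V_t$ converges and $\sum a_t<\infty$.

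\paragraph{Unstable points \citep[Theorem 1]{pemantle}.}
Let $x_{t+1}=x_t+K_t(h(x_t)+\xi_t)$ in an open subset of an affine space, where $h$ is $C^2$, $\E[\xi_t\mid\sF_t]=0$, and $K_t\asymp t^{-\alpha}$ with $\alpha\in(1/2,1]$. Suppose $h(x^*)=0$ and $Dh(x^*)$ has an eigenvalue with positive real part. Suppose that for $x_t$ near $x^*$, the noise $\xi_t$ is bounded and $\E[(\xi_t\cdot v)^+\mid\sF_t]$ is bounded away from $0$ over unit tangent vectors $v$. Then $x_t\to x^*$ has probability $0$.

\subsection{Convergence}
\label{app:conv}

\begin{lemma}
\label{lem:bounded}
For both algorithms, $\sup_t\|s_t\|<\infty$ almost surely. For refitting, $z_t$ almost surely stays in a (random) compact subset of the open simplex.
\end{lemma}
\begin{proof}
\emph{Elo.} Consider the permutohedron
\begin{align}
\Pi=\Big\{\sum_{i<j}c_{ij}(e_i-e_j):|c_{ij}|\le L/2\Big\}.
\end{align}
Let $y$ be the projection of $s$ onto $\Pi$, and let $d=s-y$. Write $y_i=\sum_{k\ne i}c_{ik}$ with $c_{ki}=-c_{ik}$. Since $y$ maximizes $d\cdot y$ over $\Pi$, we have $c_{ik}=L/2$ whenever $d_i>d_k$.

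Suppose $d_i>d_j$. Each third player $k$ has $d_k<d_i$ or $d_k>d_j$. So $c_{ik}=L/2$ or $c_{jk}=-L/2$, and in both cases $c_{ik}\ge c_{jk}$. Hence
\begin{align}
u_{ij}>y_i-y_j\ge2c_{ij}=L,
\end{align}
which gives $p_{ij}-\sigma(u_{ij})\le0$. Every term of $d\cdot F(s)$ is therefore nonpositive.

Let $V_t=\operatorname{dist}(s_t,\Pi)^2$, and take $d$ as above for $s=s_t$. Then $V_{t+1}\le\|d+K_tg_{ij}(s_t)\|^2$ and $\|g_{ij}\|^2\le2$. By \eqref{eq:key}, $\E[V_{t+1}\mid\sF_t]\le V_t+2K_t^2$. So $V_t$ converges, and $s_t$ is bounded.

\emph{Refitting.} Generate the results of each pair in advance as an i.i.d.\ sequence. Because of the seed, the recorded win fraction $\hat p_{ij}$ always lies in $(0,1)$. Along the pair's own sequence it tends to $p_{ij}$. So almost surely, some finite $\hat L$ bounds $|\logit\hat p_{ij}|$ for all pairs and all times. Summing the optimality conditions over a set $U$ gives
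\begin{align}
\sum_{i\in U,\,j\notin U}(z_{ij}+z_{ji})\big(\hat p_{ij}-\sigma(u_{ij})\big)=0.
\end{align}
Thus consecutive ratings differ by at most $\hat L$, and $s_t$ is bounded. It follows that $\inf_t\pi_{ij}(s_t)>0$ for each outcome. By the strong law for bounded martingale differences,
\begin{align}
z_t-\frac1t\sum_{k=n(n-1)}^{t-1}\pi(s_k)\to0 .
\label{eq:slln}
\end{align}
So each coordinate of $z_t$ has a positive lower limit. It is also positive at every time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}(a)]
Let $b_t$ be the maximum, over the possible next outcomes $(i,j)$, of
\begin{align}
\big|Z_r(s_{t+1})-Z_r(s_t)-K_t\nabla Z_r(s_t)^\top P_t^{-1}g_{ij}(s_t)\big|.
\end{align}
This is $\sF_t$-measurable. By \eqref{eq:step} and Lemma~\ref{lem:bounded}, $b_t=O(K_t^2)$ almost surely. By \eqref{eq:key},
\begin{align}
\E[Z_r(s_{t+1})\mid\sF_t]\le Z_r(s_t)-\frac{rQK_t}{2W(s_t)}\nabla Z_r(s_t)^\top P_t^{-1}\nabla Z_r(s_t)+b_t .
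\end{align}
Here $Z_r$ is bounded below, $W\le1$, and $P_t$ is positive definite and bounded. Hence $Z_r(s_t)$ converges and $\sum_tK_t\|\nabla Z_r(s_t)\|^2<\infty$. Since $\sum K_t=\infty$, we get $\liminf\|\nabla Z_r(s_t)\|=0$.

By Lemma~\ref{lem:bounded}, $\|\nabla Z_r(s_t)\|$ changes by at most $CK_t$ per step, for a finite random $C$. So each passage from above $2\epsilon$ to below $\epsilon$ adds at least $\epsilon^3/C$ to the finite sum above. For each $\epsilon>0$ there are thus finitely many passages, and $\nabla Z_r(s_t)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}(b)]
\emph{Nondegeneracy.} The derivatives $\partial F/\partial p_{ij}=w_{ij}(e_i-e_j)$ span $\sS$, so $(s,p)\mapsto F$ is a submersion. By the parametric form of Sard's theorem, $0$ is a regular value of $s\mapsto F(s)$ for almost every $p$. For such a game, the equilibria are isolated and form a compact set, so there are finitely many. The steps $s_{t+1}-s_t$ tend to $0$, so by part (a), $s_t$ converges to one of them.

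\emph{Linearization.} Fix an equilibrium $s^*$. Both algorithms have the exact form $x_{t+1}=x_t+K_t(h(x_t)+\xi_t)$, with smooth $h$ and bounded martingale noise.

For Elo, take $x=s$, $h=F/W$ and $x^*=s^*$. Then $Dh(x^*)=DF/W$.

For refitting, take $x=z$, $h(z)=\pi(\hat s(z))-z$ and $x^*=\pi(s^*)$. By \eqref{eq:key}, $\Gamma(\pi(s),s)=F(s)/W(s)$. So $\hat s(x^*)=s^*$ and $h(x^*)=0$. By \eqref{eq:slln}, $s_t\to s^*$ if and only if $z_t\to x^*$. Differentiating $\Gamma(\pi(s),s)=F/W$ at $s^*$ and using \eqref{eq:implicit} gives
\begin{align}
D\hat s\,D\pi-I=H^{-1}DF/W .
\end{align}
The matrices $D\pi\,D\hat s$ and $D\hat s\,D\pi$ have the same nonzero eigenvalues. So apart from $-1$, the eigenvalues of $Dh(x^*)=D\pi\,D\hat s-I$ are those of $H^{-1/2}\,DF\,H^{-1/2}/W$. These are real and have the same signs as the eigenvalues of $DF$.

Recall that $DF=-\frac{rQ}2\nabla^2Z_r$ is invertible at $s^*$. For both algorithms, then, all eigenvalues of $Dh(x^*)$ are negative if $s^*$ is a local minimum, and some eigenvalue is positive otherwise.

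\emph{Other equilibria are avoided.} Every outcome has positive probability. For a unit tangent vector $v$, the quantity $v\cdot g_{ij}$ (for Elo) or $v_{ij}$ (for refitting) is not constant over outcomes. So $\E[(\xi_t\cdot v)^+\mid\sF_t]$ is a positive continuous function of $(x_t,v)$, and it is bounded away from $0$ near $x^*$. By Pemantle's theorem, an equilibrium that is not a local minimum is the limit with probability $0$.

\emph{Local minima are attained.} Let $s^*$ be a local minimum. Lyapunov's equation gives a positive definite quadratic form $V$ in $x-x^*$ and constants $\kappa,\beta>0$ with $\nabla V\cdot h\le-\kappa V$ on $\{V\le\beta\}$. On that set,
\begin{align}
\E[V(x_{t+1})\mid\sF_t]\le(1-\kappa K_t)V(x_t)+CK_t^2
\end{align}
for a constant $C$. So $V(x_t)+C\sum_{k\ge t}K_k^2$, stopped when $V$ exceeds $\beta$, is a nonnegative supermartingale. Suppose its value at some time is at most $\beta/2$. By the maximal inequality, with conditional probability at least $\frac12$ it is never stopped. On that event, $V(x_t)$ converges and $\sum K_tV(x_t)<\infty$, so $x_t\to x^*$.

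Every finite sequence of outcomes has positive probability. It therefore suffices to exhibit one infinite sequence along which $x_t\to x^*$. For refitting, take any sequence with limiting frequencies $x^*$. For Elo, let $d=s_t-s^*$, and let a player $i$ with the smallest $d_i$ beat another player $j$ with the largest $d_j$. Since $d_j-d_i\ge\|d\|/\sqrt n$,
\begin{align}
\|s_{t+1}-s^*\|^2\le\|d\|^2-2K_t\,\sigma(-u_{ij})\,\|d\|/\sqrt n+2K_t^2 .
\end{align}
Thus $\|s_t-s^*\|$ converges, and $\sigma(-u_{ij})$ stays bounded away from $0$. It follows that $\sum K_t\|s_t-s^*\|<\infty$, so $s_t\to s^*$.
\end{proof}

\subsection{Finite-Time Bound}
\label{app:poly}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We have $\rho\le\frac18$, $r\le\frac14$ and $q(\gamma/r)=\rho$, so Lemma~\ref{lem:sep} applies with $\delta=\gamma$. Let $G(s)=F(s)-\lambda s$.

We first show that $\|G(s)\|\le\epsilon$ implies that $A$ is on top. Since $s\cdot F\le\sup_u|u|\,q(u/r)\le r$, we have $\lambda\|s\|^2\le r+\epsilon\|s\|$. Hence $\lambda\|s\|\le\sqrt{r\lambda}+\epsilon$, and
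\begin{align}
F_A\le\sqrt n\,\|F\|\le\sqrt n\big(\sqrt{r\lambda}+2\epsilon\big)\le\rho^2/2+\lambda\gamma/2<\rho^2 .
\end{align}
Suppose case (ii) of the lemma held. Then $\sum_{i\in U}s_i=\frac1n\sum_{i\in U,j\notin U}u_{ij}\ge\gamma/2$, so $\sum_{i\in U}G_i<-\lambda\gamma/2$. This gives $\|G\|>2\epsilon$, a contradiction. So case (i) holds.

Next, $G=-\nabla\Psi$ for $\Psi=\frac{rQ}2Z_r+\frac\lambda2\|s\|^2$, and $\Psi(0)-\inf\Psi\le rQ/2\le1$. The derivative of $u\mapsto q(u/r)(p_{ij}-\sigma(u))$ is at most $e^{-1/2}/r+\frac14\le1/r$ in absolute value. So $\|\nabla^2\Psi\|\le2/r+\lambda\le3/r$. The step in \eqref{eq:revert} has conditional mean $KG(s_t)$ and variance at most $2K^2$. Since $K\le r/3$,
\begin{align}
\E[\Psi(s_{t+1})\mid\sF_t]\le\Psi(s_t)-\frac K2\|G(s_t)\|^2+\frac{3K^2}{r}.
\end{align}
Summing over $t$ gives
\begin{align}
\frac1T\sum_{t=1}^T\E\|G(s_t)\|^2\le\frac2{KT}+\frac{6K}r\le\eta\epsilon^2 .
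\end{align}
By Markov's inequality, the expected fraction of rounds with $\|G(s_t)\|>\epsilon$ is at most $\eta$.
\end{proof}

\subsection{Classification of Limits}
\label{app:paths}

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
Let $\gamma=\min_{i\ne j}|p_{ij}-\frac12|$. It is positive by Assumption~\ref{as:bal} applied to pairs.

\emph{Step 1: for small $r$, every local minimum has $|u_{ij}|>2\gamma$ for all $i\neq j$.}
Suppose not, and take a sequence $r\to0$ with local minima that violate this. Write $v_{ij}=|u_{ij}|/r$. Pass to a subsequence on which the closest pair $\{a,b\}$ is fixed and each $v_{ij}$ converges in $[0,\infty]$. We have $W\le q(v_{ab})$. If $|u_{ij}|\le2\gamma$, then $|p_{ij}-\sigma(u_{ij})|\ge\gamma/2$, so Lemma~\ref{lem:trace} gives
\begin{align}
v_{ij}\,q(v_{ij})\le\frac{r}{\gamma\mumin}\,q(v_{ab}).
\label{eq:dichotomy}
\end{align}
Applied to the closest pair, this shows $v_{ab}\to0$. If some $v_{ij}$ had a finite nonzero limit, then $u_{ij}\to0$ and \eqref{eq:dichotomy} would eventually fail. So each $v_{ij}$ tends to $0$ or to $\infty$.

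Let $C$ consist of $a$ and all $j$ with $v_{aj}\to0$. It contains $b$. By the triangle inequality, $v_{ij}\to0$ within $C$, and $v_{ij}\to\infty$ between $C$ and its complement. For $i\in C$, passing to the limit in $F_i=0$ gives $\sum_{j\in C\setminus\{i\}}\mu_{ij}(p_{ij}-\frac12)=0$. This contradicts Assumption~\ref{as:bal}.

\emph{Step 2: separated equilibria are Hamiltonian paths.}
Fix an ordering and relabel it $1,\dots,n$. Use the gaps $x_k=s_k-s_{k+1}$ as coordinates, and let $B=[\gamma,L+1]^{n-1}$. By Step 1 and the remark after \eqref{eq:cut}, every local minimum with this ordering lies in $B$ when $r$ is small. For $U_k=\{1,\dots,k\}$, equation \eqref{eq:cut} reads
\begin{align}
F_{U_k}&=w_{k,k+1}\big(p_{k,k+1}-\sigma(x_k)+R_k(x)\big),\label{eq:gap}\\
R_k(x)&=\sum_{\substack{i\le k<j\\(i,j)\ne(k,k+1)}}\frac{\mu_{ij}}{\mu_{k,k+1}}\exp\Big(-\frac{u_{ij}^2-x_k^2}{2r^2}\Big)\big(p_{ij}-\sigma(u_{ij})\big).
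\end{align}
On $B$, each term has $u_{ij}\ge x_k+\gamma$. So $R$ and $DR$ are $O(r^{-2}e^{-\gamma^2/(2r^2)})$ uniformly on $B$, and both tend to $0$ as $r\to0$.

A point of $B$ is an equilibrium exactly when $\sigma(x_k)=p_{k,k+1}+R_k(x)$ for all $k$. Once $|R_k|<\gamma$, this forces $p_{k,k+1}>\frac12-\gamma$, and hence $p_{k,k+1}>\frac12$. So the ordering is a Hamiltonian path.

\emph{Step 3: each path has exactly one local minimum.}
Suppose the ordering is a Hamiltonian path. Then $\logit p_{k,k+1}\in[4\gamma,L]$. For small $r$, the map
\begin{align}
x\mapsto\big(\logit(p_{k,k+1}+R_k(x))\big)_{k<n}
\end{align}
is therefore a contraction of $B$ into itself. Its fixed point is the only equilibrium in $B$, and it tends to $(\logit p_{k,k+1})_k$ as $r\to0$.

By \eqref{eq:key}, $\partial Z_r/\partial x_k=-\frac{2}{rQ}F_{U_k}$. By \eqref{eq:gap}, the Hessian of $Z_r$ in the coordinates $x$ at the fixed point is
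\begin{align}
\frac{2}{rQ}\operatorname{diag}(w_{k,k+1})\big(\operatorname{diag}(\sigma'(x_k))-DR\big).
\end{align}
For small $r$, this symmetric matrix is strictly diagonally dominant with a positive diagonal. It is thus positive definite, and the fixed point is a strict local minimum. There are finitely many orderings, so one threshold on $r$ serves for all of them.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:paths}]
Let $D$ be the set of pairs $(p,r)$ for which some equilibrium is degenerate. For Gaussian $q$, this set is definable in the real exponential field $(\R,+,\cdot,<,\exp)$. That structure is o-minimal \citep{wilkie}: every definable subset of $\R$ is a finite union of points and intervals. The set $D$ is also closed in the parameter domain, since equilibria are locally uniformly bounded.

By Theorem~\ref{thm:conv}(b), the slice of $D$ at each $r$ is null. By Fubini's theorem, for almost every $p$ the set $\{r:(p,r)\in D\}$ is null, and by o-minimality it is then finite. Almost every $p$ also satisfies Assumption~\ref{as:bal}. For such a game and all sufficiently small $r$, Theorems~\ref{thm:conv}(b) and~\ref{thm:paths} both apply.
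\end{proof}

\end{document}
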